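\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb}

\newcommand{\mbf}{\mathbf}
\newcommand{\sbf}{\boldsymbol}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{Importance Sampling for Least-squares:\\ The Error Bound from One Markov Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A large least-squares (LS) problem is often replaced by a weighted problem on a random subsample. Zhu (2016) bounded the distance between the two solutions for general sampling probabilities, and used the bound to justify gradient-based sampling. That proof combines the matrix Bernstein inequality with a perturbation analysis of the inverse Gram matrix. In this paper we derive the bound in a few lines from the normal equations, the additivity of variance and one application of Markov's inequality. In every dimension $d\geq2$ we keep the original hypotheses and constant, and lower the failure probability from $\delta$ to $\delta^2$. For $d=1$ the original hypotheses are vacuous, and we show that the statement fails. The same argument gives a stronger bound, free of logarithmic factors, which holds for all $d\geq1$.
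\end{abstract}

\section{Introduction}

When a regression has too many observations to be fitted directly, one can draw some of them at random, reweight them, and fit the smaller problem. The accuracy of the result depends on the sampling probabilities. Zhu \cite{Zhu16} proposed \emph{gradient-based sampling}, in which an observation is drawn with probability proportional to the norm of its loss gradient at a pilot estimate. The main theorem of that paper is a non-asymptotic error bound of order $r^{-1/2}$, where $r$ is the expected subsample size. It applies to general probabilities, and its constant shows how they should be chosen.

The proof in \cite{Zhu16} controls the subsample Gram matrix by the matrix Bernstein inequality (see \cite{Tropp}). It then bounds the inverse of that matrix by perturbation, expands the error into terms of orders $r^{-1/2}$ and $r^{-1}$, and combines three auxiliary events.

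In this paper we give a proof that needs none of these steps. It rests on two observations. First, the variance parameter in the theorem already bounds the mean squared \emph{Frobenius} error of the Gram matrix, so matrix concentration is unnecessary. Second, the Gram matrix need not be inverted. The error $\sbf h$ of the subsample solution satisfies
\[
\mbf\Sigma_n\sbf h=\sbf u-\mbf\Delta\sbf h,
\]
where $\mbf\Sigma_n$ is the full Gram matrix, and $\sbf u$ and $\mbf\Delta$ are the sampling errors of the gradient and of the Gram matrix. Taking norms and dividing by $\|\sbf h\|$, we see that $\|\sbf h\|\geq t$ forces
\[
\|\mbf\Delta\|_F+\|\sbf u\|/t\geq\lambda_{\min}(\mbf\Sigma_n).
\]
Markov's inequality for this one scalar variable proves the theorem.

Section 2 describes the sampling algorithm and earlier work. Section 3 states the theorem and its strengthening, and Section 4 gives two examples that mark their limits. Section 5 concludes. The complete proof of the theorem is in Sections S.1 and S.2 of the Supplementary part.

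\emph{Notation}: We write $\|\sbf v\|$ for the Euclidean norm and $\|\mbf M\|_F=(\sum_{j,k}M_{jk}^2)^{1/2}$ for the Frobenius norm, so that $\|\mbf M\sbf v\|\leq\|\mbf M\|_F\|\sbf v\|$. The smallest eigenvalue of a symmetric matrix $\mbf M$ is $\lambda_{\min}(\mbf M)$. Logarithms are natural.

\section{Problem Set-up}

Fix data $(\sbf x_i,y_i)\in\mathbb R^d\times\mathbb R$, $i=1,\dots,n$, and put
\[
\mbf\Sigma_n=\frac1n\sum_{i=1}^n\sbf x_i\sbf x_i^T,\qquad \lambda=\lambda_{\min}(\mbf\Sigma_n).
\]
As in \cite{Zhu16}, we assume $\lambda>0$. Let $\hat{\sbf\beta}_n$ minimize $\sum_i(y_i-\sbf x_i^T\sbf\beta)^2$, and let $e_i=y_i-\sbf x_i^T\hat{\sbf\beta}_n$ be its residuals. Given positive sampling probabilities $\{\pi_i\}_{i=1}^n$ and a size $r>0$, the Poisson sampling algorithm has three steps.

\smallskip\noindent
(a) Set $p_i=\min\{1,r\pi_i\}$.\\
(b) Draw independent $s_i\sim\text{Bernoulli}(p_i)$, and give observation $i$ the weight $w_i=s_i/p_i$.\\
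(c) Return a minimizer
\begin{equation}\label{sub}
\tilde{\sbf\beta}\in\arg\min_{\sbf\beta\in\mathbb R^d}\sum_{i=1}^nw_i(y_i-\sbf x_i^T\sbf\beta)^2 .
\end{equation}

If there are several minimizers, any of them may be returned. Thus we do not assume that the subsample Gram matrix is invertible. When $r\pi_i>1$, \cite{Zhu16} resets $\pi_i$ to $1/r$. Our proofs do not use $\sum_i\pi_i=1$, so the results hold with the $\pi_i$ taken either before or after this reset. Gradient-based sampling is the choice $\pi_i\propto\|\sbf x_i\|\,|y_i-\sbf x_i^T\sbf\beta_0|$ for a pilot estimate $\sbf\beta_0$. If the pilot is random, all statements are conditional on it.

\medskip\noindent
{\bf Related Work.}
\cite{Zhu15} is a precursor of \cite{Zhu16}, and also relies on matrix concentration. \cite{DMMS} reduced the analysis of sampled LS to two conditions, one on the Gram matrix and one on the gradient, which are verified separately and joined by a union bound. The variance calculation we use is standard, and is the Poisson version of the one in \cite{DKM} for approximate matrix multiplication. \cite{MM,NN} used Frobenius second moments to control Gram matrices under sparse embeddings. \cite{WZM} obtained the rate $r^{-1/2}$ asymptotically for subsampled logistic regression under a condition on the quantity $\sigma_\Sigma^2$ defined below. The identity for $\sbf h$ is also known: it is the LS case of the expansion in \cite[Appendix A]{ZJ}. Our contribution is to merge the two conditions into one scalar inequality, and to show that second moments then give the theorem of \cite{Zhu16} with its stated constants. No result of these papers is assumed in our proofs.

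\section{Error Bound Analysis}

The bound involves three quantities:
\[
\sigma_\Sigma^2=\frac1{n^2}\sum_{i=1}^n\frac{\|\sbf x_i\|^4}{\pi_i},\qquad
\sigma_b^2=\frac1{n^2}\sum_{i=1}^n\frac{\|\sbf x_i\|^2e_i^2}{\pi_i},\qquad
R=\max_i\|\sbf x_i\|^2 .
\]
The following is Theorem 1 of \cite{Zhu16}, with a smaller failure probability (see Sections S.1 and S.2 for the proof).

\begin{theorem}\label{main}
Let $d\geq2$ and $0<\delta<1$. Suppose that
\begin{equation}\label{hyp}
\delta>\frac{R\log d}{3n\lambda}
\qquad\text{and}\qquad
r>\frac{2\sigma_\Sigma^2\log d}{\delta^2\left(2^{-1}\lambda-(3n\delta)^{-1}R\log d\right)^2}.
\end{equation}
Then with probability at least $1-\delta^2$, and hence at least $1-\delta$,
\begin{equation}\label{bound}
\|\tilde{\sbf\beta}-\hat{\sbf\beta}_n\|\leq Cr^{-1/2},\qquad\text{where } C=3\lambda^{-1}\delta^{-1}\sigma_b .
\end{equation}
\end{theorem}

\noindent\emph{Remarks on Theorem \ref{main}.}
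(a) The restriction $d\geq2$ is not written in \cite{Zhu16}, but it is necessary, as Section 4.1 shows.
(b) We cover the whole stated range of $\delta$. The argument written in \cite{Zhu16} imposes the stronger condition $\delta>2R\log d/(3n\lambda)$, and allots probability $\delta$ to each of two bad events.
(c) Only pairwise independence of the $s_i$ is used.
(d) The proof also applies to sampling with replacement; see the end of Section S.1.

\medskip
The proof makes no real use of $R$ or of the growth of $\log d$. Discarding them gives a corollary of the proof that holds in every dimension (see Section S.3).

\begin{corollary}\label{cor}
Let $d\geq1$ and $0<\delta<1$. If $r>\sigma_\Sigma^2/(\delta\lambda^2)$, then with probability at least $1-\delta$,
\begin{equation}\label{strong}
\|\tilde{\sbf\beta}-\hat{\sbf\beta}_n\|\leq\frac{\sigma_b}{\lambda\sqrt{\delta r}-\sigma_\Sigma}.
\end{equation}
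If $r\geq9\sigma_\Sigma^2/(4\delta\lambda^2)$, the right side is at most $3\lambda^{-1}\delta^{-1/2}\sigma_b\,r^{-1/2}$.
\end{corollary}

Compared with the statement in \cite{Zhu16}, the required subsample size loses the factor $\log d$ and grows like $\delta^{-1}$ instead of $\delta^{-2}$. The constant grows like $\delta^{-1/2}$ instead of $\delta^{-1}$. It still depends on the probabilities only through $\sigma_b$, which is the quantity that gradient-based sampling is designed to reduce. A bound shaped like (\ref{strong}) is stated in \cite[Theorem 2]{Zhu15}, with $\delta$ in place of $\sqrt\delta$ and an exponential-moment parameter in place of $\sigma_\Sigma$.

\section{Examples}

\subsection{The original statement in dimension one}

For $d=1$, condition (\ref{hyp}) says only that $\delta>0$ and $r>0$. Take $n=3$, $r=2$, $\delta=1/5$ and
\[
(x_1,x_2,x_3)=(4,4,1),\qquad (y_1,y_2,y_3)=(-1,-1,8),\qquad (\pi_1,\pi_2,\pi_3)=(\tfrac14,\tfrac14,\tfrac12).
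\]
Then $\hat\beta_n=0$, $\lambda=11$ and $\sigma_b=16/3$, so $Cr^{-1/2}=80/(11\sqrt2)<8$. The third observation is always drawn, so the subsample Gram matrix is always invertible. With probability $1/4$ it is the only one drawn, and then $\tilde\beta=8$. Hence (\ref{bound}) fails with probability greater than $\delta$. A condition on $r$ is therefore needed when $d=1$, and Corollary \ref{cor} supplies one.

\subsection{The dependence on the confidence level}

Let $d=1$ and $0<\delta<1/2$. Take $m$ observations $(x_i,y_i)=(1,0)$ with $p_i=1$, and the two observations $(\sqrt\delta,\pm\sqrt\delta)$ with $p_i=\delta$. This corresponds to $r=m+2\delta$ and $\pi_i=p_i/r$. Direct calculation gives
\[
\hat\beta_n=0,\qquad \frac{\sigma_\Sigma^2}{r\lambda^2}=\frac1{m+2\delta},\qquad \frac{\sigma_b}{\lambda\sqrt r}=\frac{\sqrt{2\delta}}{m+2\delta}.
\]
So both conditions on $r$ in Corollary \ref{cor} hold for large $m$. With probability $2\delta(1-\delta)>\delta$, exactly one of the last two observations is drawn, and then
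\[
|\tilde\beta-\hat\beta_n|=\frac1{m+1}=\frac{m+2\delta}{m+1}\cdot\frac{\sigma_b}{\lambda\sqrt{2\delta r}} .
\]
Letting $m\to\infty$ shows that the order $\delta^{-1/2}$ in Corollary \ref{cor} cannot be improved.

\section{Conclusion}

We have derived the error bound of \cite{Zhu16} from two variances and one Markov inequality. The argument also removes the logarithmic factor, corrects the one-dimensional case, and gives the right order of the error in $\delta$. Matrix concentration remains useful for conditions on $r$ that involve a spectral variance parameter or depend logarithmically on $1/\delta$. Theorem \ref{main} has neither feature, which is why second moments suffice.

\setcounter{section}{0}
\renewcommand{\thesection}{S}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\section{Supplementary: Technical Results}

\subsection{A tail inequality}

\begin{lemma}\label{tail}
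For all $d\geq1$, $r>0$ and $t>0$,
\[
\Pr\left\{\|\tilde{\sbf\beta}-\hat{\sbf\beta}_n\|\geq t\right\}\leq\left(\frac{\sigma_\Sigma}{\lambda\sqrt r}+\frac{\sigma_b}{t\lambda\sqrt r}\right)^2 .
\]
\end{lemma}

\noindent\emph{Proof.} Put
\[
\sbf h=\tilde{\sbf\beta}-\hat{\sbf\beta}_n,\qquad
\sbf u=\frac1n\sum_{i=1}^n(w_i-1)e_i\sbf x_i,\qquad
\mbf\Delta=\frac1n\sum_{i=1}^n(w_i-1)\sbf x_i\sbf x_i^T .
\]
The variables $w_i-1$ are independent, with mean zero and variance $p_i^{-1}-1\leq(r\pi_i)^{-1}$. When we expand the squared norms, the cross terms therefore have mean zero. Since $\|\sbf x_i\sbf x_i^T\|_F=\|\sbf x_i\|^2$, this gives
\begin{equation}\label{var}
E\|\sbf u\|^2\leq\sigma_b^2/r,\qquad E\|\mbf\Delta\|_F^2\leq\sigma_\Sigma^2/r .
\end{equation}
The normal equations of the full problem and of (\ref{sub}) are $\sum_ie_i\sbf x_i=\sbf 0$ and $\sum_iw_i(e_i-\sbf x_i^T\sbf h)\sbf x_i=\sbf 0$. Together they give $(\mbf\Sigma_n+\mbf\Delta)\sbf h=\sbf u$, so
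\[
\lambda\|\sbf h\|\leq\|\mbf\Sigma_n\sbf h\|\leq\|\mbf\Delta\|_F\|\sbf h\|+\|\sbf u\| .
\]
If $\|\sbf h\|\geq t$, division by $\|\sbf h\|$ yields $\lambda\leq\|\mbf\Delta\|_F+\|\sbf u\|/t$. By Markov's inequality, followed by the triangle inequality in $L^2$ and (\ref{var}),
\[
\Pr\{\|\sbf h\|\geq t\}\leq\frac{E\left(\|\mbf\Delta\|_F+\|\sbf u\|/t\right)^2}{\lambda^2}\leq\frac{(\sigma_\Sigma+\sigma_b/t)^2}{\lambda^2r}.\qquad\square
\]

\noindent\emph{Remark.} The sampling scheme enters only through (\ref{var}). Suppose instead that we make $r$ independent draws from the distribution $\{\pi_i\}$, and set $w_i=N_i/(r\pi_i)$, where $N_i$ counts the draws of $i$. Then $\sbf u$ and $\mbf\Delta$ are centered averages of $r$ independent copies of $e_I\sbf x_I/(n\pi_I)$ and $\sbf x_I\sbf x_I^T/(n\pi_I)$, where $\Pr\{I=i\}=\pi_i$. These have mean squared norms $\sigma_b^2$ and $\sigma_\Sigma^2$, so (\ref{var}) holds again.

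\subsection{Proof of Theorem \ref{main}}

By the first condition in (\ref{hyp}), the number $(3n\delta)^{-1}R\log d$ lies in $[0,\lambda]$, and so within $\lambda/2$ of $\lambda/2$. The second condition then gives $r>8\sigma_\Sigma^2\log d/(\delta\lambda)^2$. Since $8\log d\geq8\log2>4$, for every $t>Cr^{-1/2}$ we have
\[
\frac{\sigma_\Sigma}{\lambda\sqrt r}\leq\frac\delta2,\qquad \frac{\sigma_b}{t\lambda\sqrt r}\leq\frac\delta3 .
\]
By Lemma \ref{tail}, $\Pr\{\|\tilde{\sbf\beta}-\hat{\sbf\beta}_n\|\geq t\}\leq\delta^2$. Letting $t$ decrease to $Cr^{-1/2}$ proves the theorem, including the case $\sigma_b=0$. \hfill$\square$

\subsection{Proof of Corollary \ref{cor}}

Let $t_0$ be the right side of (\ref{strong}). For $t>t_0$ we have $\sigma_\Sigma+\sigma_b/t\leq\lambda\sqrt{\delta r}$, so the bound in Lemma \ref{tail} is at most $\delta$. Letting $t$ decrease to $t_0$ gives (\ref{strong}). If $r\geq9\sigma_\Sigma^2/(4\delta\lambda^2)$, then $\sigma_\Sigma\leq\frac23\lambda\sqrt{\delta r}$, and so $t_0\leq3\sigma_b/(\lambda\sqrt{\delta r})$. \hfill$\square$

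\end{document}
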